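\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CL}{\mathcal{CL}}
\newcommand{\nr}[1]{\|#1\|_{L^2(\rho)}}
\newcommand{\nm}[1]{\|#1\|_{L^2(\mu)}}

\title{On the Identifiability of Interaction Kernels on Riemannian Manifolds: A Proof by Adding Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Tuerkoen and Zhou proved that the interaction kernel of a first-order system of $N$ particles on a Riemannian manifold is stably determined by the velocities, with constant $\sqrt{N-1}/N$, when the positions are i.i.d.\ or conditionally i.i.d. We give a proof that consists of expanding one square. Earlier proofs need a second argument, based on positive definite kernels or on conditional independence, to show that the cross term is nonnegative. Here the sign is read off from the expansion itself, which remains valid when more particles are added. Since only exchangeability is used, the same computation gives stability, with an optimal constant, as soon as the law of the positions extends exchangeably to one more particle. We also recover the refinements on compact subspaces, on the sphere and on hyperbolic space, the last by a short reflection argument valid in every dimension.
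\end{abstract}

\section{Introduction}

Many models of collective behavior describe agents that move on a curved space and respond to one another according to their distance. A basic example is the first-order system
\begin{equation}\label{system}
\dot x_i=\frac1N\sum_{j\ne i}\phi(d(x_i,x_j))\,w(x_i,x_j),\qquad i=1,\dots,N,
\end{equation}
on a Riemannian manifold $\M$. Here $d$ is the geodesic distance, $w(x,y)\in T_x\M$ is the vector of length $d(x,y)$ that points from $x$ to $y$, and $\phi$ is the interaction kernel.

Maggioni, Miller, Qiu and Zhong \cite{MMQZ21} estimate $\phi$ by least squares from observed positions and velocities. Their guarantees assume a coercivity condition, which says that kernels producing nearby velocities are themselves close. Tang, Tuerkoen and Zhou \cite{TTZ23} study this condition through the linear operator $A$ that sends a kernel $\varphi$ to the corresponding right-hand side of \eqref{system}. With $\mu$ denoting the law of the observed positions, they raise two questions.
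\begin{itemize}
\item[] \textbf{Question 1.} For which norm on kernels is $A$ bounded into $L^2(\mu)$?
\item[] \textbf{Question 2.} When is $A$ also bounded below in that norm?
\end{itemize}
They answer the first with the space $L^2(\rho)$, where $\rho$ is a weighted law of the pairwise distances. Their main result \cite[Proposition 4.1 and Remark 2]{TTZ23} answers the second: for i.i.d.\ or conditionally i.i.d.\ positions,
\begin{equation}\label{main}
\nm{A\varphi}\ \ge\ \frac{\sqrt{N-1}}{N}\,\nr{\varphi}\qquad\text{for all }\varphi\in L^2(\rho).
\end{equation}
The purpose of this paper is to simplify the proof of \eqref{main}.

\paragraph{Related work and contribution}
All the proofs of estimates like \eqref{main} that we know have two steps. The first expands $\nm{A\varphi}^2$ into a diagonal term and a cross term involving three particles. The second shows that the cross term is nonnegative. In Euclidean space, the second step was carried out for a class of exchangeable Gaussian laws by analyzing an integral operator \cite{LZTM19,LMT21}; see \cite{LLMTZ21,LL20} for stochastic systems. In \cite{TTZ23} one particle is frozen, and the sign is deduced from the Schur product theorem and from the integral inequality for measurable positive definite kernels.

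The shortest earlier argument we know conditions on one particle, uses the conditional independence of the other two, and identifies the cross term with the mean square of a conditional expectation. It appears in exponential coordinates in \cite[Remark 3]{TTZ23}. Wang, Seroussi and Lu \cite[Lemma 2.8]{WSL23} argue by conditional independence in $\R^n$. Related estimates for networks and attention models are given in \cite{LWLM24,ZWLS25}.

Our contributions are as follows.
\begin{itemize}
\item We remove the second step (Theorem \ref{thm:main}). The number of diagonal terms is linear in the number of particles and the number of cross terms is quadratic, so a negative cross term would eventually make a square negative. The proof uses no positive definite kernels, no conditional expectations and no factorization by independence. It treats the i.i.d.\ and conditionally i.i.d.\ cases together.
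\item The same computation applies to laws whose cross term is negative, for which the second step is false. One additional exchangeable particle suffices for stability (Theorem \ref{thm:ext}). The bound \eqref{main} and the counterexample of \cite[Section 5]{TTZ23} are the two ends of one sharp inequality.
\item For completeness we also derive the refinements of \eqref{main} in \cite[Section 4.1]{TTZ23}. On hyperbolic space we replace differentiation over a moving domain by a reflection, and drop the restriction to dimensions two and three.
\end{itemize}
The device in the first item is classical in probability. It is the usual proof that $k$ exchangeable real random variables have correlation at least $-1/(k-1)$; see Aldous \cite[Section 1]{Ald85}. We apply it to the forces acting on one particle, and we are not aware of an earlier use in this problem.

\section{Notation and Preliminaries}

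\paragraph{Notation:} Throughout, $\M$ is a smooth, connected, complete Riemannian manifold of dimension $n$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the metric and the norm on its tangent spaces. We fix $N\ge2$ and $0<R<\infty$. A kernel is a Borel function on $[0,R]$, extended by zero to $[0,\infty)$.

\subsection{Geometry and interactions}\label{sec:geo}

Let $\CL(x)$ be the cut locus of $x$. For $y\notin\CL(x)$, let $w(x,y)=\exp_x^{-1}(y)$ be the initial velocity of the minimizing geodesic that runs from $x$ to $y$ in unit time, so that $|w(x,y)|=d(x,y)$. For $y\in\CL(x)$, put $w(x,y)=0$. We recall two standard facts \cite[Chapter 10]{Lee18}. Cut loci and distance spheres have volume zero. The set $\{(x,y):y\notin\CL(x)\}$ is open, and $w$ is continuous on it; in particular $w$ is Borel.

The force exerted by $y$ on $x$ is
\[
F_\varphi(x,y)=\varphi(d(x,y))\,w(x,y)\in T_x\M .
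\]
Let $(x_1,\dots,x_N)$ have law $\mu$. As in \cite{TTZ23}, the squared norm of a vector tangent to $\M^N$ is the average of the squared norms of its $N$ components. Thus
\begin{equation}\label{normA}
\nm{A\varphi}^2=\frac1{N^3}\sum_{i=1}^N\E\Big|\sum_{j\ne i}F_\varphi(x_i,x_j)\Big|^2 .
\end{equation}
We always assume that, almost surely, no particle lies in the cut locus of another. This holds whenever $\mu$ is absolutely continuous with respect to volume, which is the standing assumption of \cite{TTZ23}.

\subsection{Probability}\label{sec:prob}

A sequence of random points is \emph{exchangeable} if its law is unchanged by permuting finitely many of them. The points $x_1,\dots,x_N$ are \emph{conditionally i.i.d.}\ if their law has the form $\int\mu_\theta^{\otimes N}\,d\pi(\theta)$: one draws a parameter $\theta$ and then samples $N$ times from $\mu_\theta$. A constant $\theta$ gives the i.i.d.\ case. By continuing to sample from the same $\mu_\theta$, one obtains an infinite exchangeable sequence $x_1,x_2,\dots$.

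\section{Boundedness of $A$}

We first recall the measure that answers Question 1.

\begin{definition}[\cite{TTZ23}]
For a Borel set $B\subset[0,R]$, let
\[
\rho(B)=\frac1{N(N-1)}\sum_{i\ne j}\E\big[\,d(x_i,x_j)^2\,\mathbf 1_B(d(x_i,x_j))\,\big].
\]
\end{definition}

Since $|w(x_i,x_j)|=d(x_i,x_j)$ almost surely, this means that
\begin{equation}\label{normrho}
\nr{\varphi}^2=\frac1{N(N-1)}\sum_{i\ne j}\E|F_\varphi(x_i,x_j)|^2 .
\end{equation}

\begin{proposition}[{\cite[Proposition 3.2]{TTZ23}}]
For all $\varphi\in L^2(\rho)$ we have $\nm{A\varphi}\le\frac{N-1}{N}\nr{\varphi}$.
\end{proposition}

\begin{proof}
Apply the inequality $|\sum_{j\ne i}u_j|^2\le(N-1)\sum_{j\ne i}|u_j|^2$ in \eqref{normA} and compare with \eqref{normrho}.
\end{proof}

\section{Well-posedness}

We now prove the main result of \cite{TTZ23}, directly from the formulas \eqref{normA} and \eqref{normrho} for the two norms.

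\begin{theorem}\label{thm:main}
Let $\mu$ be the law of $N$ i.i.d.\ or conditionally i.i.d.\ points of $\M$. Then, for every $\varphi\in L^2(\rho)$,
\[
\nm{A\varphi}\ \ge\ \frac{\sqrt{N-1}}{N}\,\nr{\varphi}.
\]
\end{theorem}

\begin{proof}
Continue the sample to an infinite exchangeable sequence $x_1,x_2,\dots$, and let $Y_j=F_\varphi(x_1,x_{j+1})\in T_{x_1}\M$. Put $a=\E|Y_1|^2=\nr{\varphi}^2$ and $b=\E\langle Y_1,Y_2\rangle$; both are finite. By exchangeability, for every $k\ge1$,
\begin{equation}\label{square}
0\ \le\ \E|Y_1+\dots+Y_k|^2=ka+k(k-1)b .
\end{equation}
Letting $k\to\infty$ shows that $b\ge0$. For $k=N-1$ the expectation in \eqref{square} is $N^2\nm{A\varphi}^2$, which is therefore at least $(N-1)a$.
\end{proof}

\begin{remark}
The additional particles serve only in the proof. They are not observed and do not enter the dynamics \eqref{system}. The proof is unchanged if $R=\infty$.
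\end{remark}

\subsection{Sharpness of the bound on specific manifolds}

Theorem \ref{thm:main} does not depend on anything below. To decide whether its constant improves on a subspace, we need the size of $b=b(\varphi)$ as well as its sign. The case $k=N-1$ of \eqref{square} reads
\begin{equation}\label{identity}
\nm{A\varphi}^2=\frac{N-1}{N^2}\nr{\varphi}^2+\frac{(N-1)(N-2)}{N^2}\,b(\varphi).
\end{equation}
In this subsection $\mu=\mu_0^{\otimes N}$ with $\mu_0$ absolutely continuous. Following \cite[Remark 3]{TTZ23}, we introduce the mean force $m_\varphi(x)=\int F_\varphi(x,y)\,d\mu_0(y)$. It is defined for $\mu_0$-almost every $x$, and for every $x$ if $\varphi$ is bounded. By Fubini's theorem,
\begin{equation}\label{q}
b(\varphi)=\int q_\varphi\,d\mu_0,\qquad
q_\varphi(x):=\iint\langle F_\varphi(x,y),F_\varphi(x,z)\rangle\,d\mu_0(y)\,d\mu_0(z)=|m_\varphi(x)|^2 .
\end{equation}

The next statement is \cite[Theorem 4.2]{TTZ23}, and the proof is a condensed form of the one given there. That paper assumes that the unit ball of $\HH$ is compact, which by Riesz's theorem means that $\HH$ is finite-dimensional.

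\begin{theorem}\label{thm:strict}
Let $\HH\ne\{0\}$ be a finite-dimensional subspace of $L^2(\rho)$ consisting of continuous functions on $[0,R]$. Suppose that for each nonzero $\varphi\in\HH$ there is a point $x\in\operatorname{supp}\mu_0$ with $q_\varphi(x)>0$. Then $c_{\HH}:=\inf\{b(\varphi):\varphi\in\HH,\ \nr{\varphi}=1\}$ is positive, and
\begin{equation}\label{improved}
\inf_{0\ne\varphi\in\HH}\frac{\nm{A\varphi}^2}{\nr{\varphi}^2}
=\frac{N-1}{N^2}+c_{\HH}\,\frac{(N-1)(N-2)}{N^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $0\ne\varphi\in\HH$. For any $x$, the map $F_\varphi(\cdot,y)$ is continuous at $x$ unless $y$ belongs to the null set $\CL(x)\cup\{y:d(x,y)=R\}$. As $|F_\varphi|\le R\sup|\varphi|$, dominated convergence shows that $q_\varphi$ is continuous. It is nonnegative, and positive at a point of $\operatorname{supp}\mu_0$, so $b(\varphi)>0$ by \eqref{q}. Thus $b$ is a positive definite quadratic form on a finite-dimensional space, and $c_\HH>0$. Equality \eqref{improved} follows from \eqref{identity}.
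\end{proof}

\subsubsection{Sphere}

For the uniform law on the sphere, no subspace admits a better constant.

\begin{proposition}[{\cite[Proposition 4.3]{TTZ23}}]\label{prop:sphere}
If $\mu_0$ is uniform on $\mathbb S^n$, then equality holds in Theorem \ref{thm:main} for every $\varphi\in L^2(\rho)$.
\end{proposition}

\begin{proof}
The isometry $\exp_x(v)\mapsto\exp_x(-v)$ preserves $\mu_0$ and changes the sign of $F_\varphi(x,\cdot)$. Hence $m_\varphi=0$ and $b(\varphi)=0$.
\end{proof}

\subsubsection{Hyperbolic space}

The same reflection gives strict positivity for the uniform law on a ball. For $n=2,3$ the following is \cite[Proposition 4.4]{TTZ23}, proved there with the Reynolds transport theorem. We keep from that proof the choice of a base point whose distance to the boundary is slightly less than the range of $\varphi$.

\begin{proposition}\label{prop:hyp}
Let $n\ge2$, let $\mu_0$ be uniform on the ball $\Omega=B_{R_0}(p)\subset\mathbb H^n$, and let $R\ge R_0$. Let $\HH\ne\{0\}$ be a finite-dimensional space of continuous kernels, each supported in $[0,R_0)$ and having finitely many zeros in its support. Then \eqref{improved} holds with $c_\HH>0$.
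\end{proposition}

\begin{proof}
Let $0\ne\varphi\in\HH$ and $T=\max\operatorname{supp}\varphi<R_0$. The set $\{\varphi\ne0\}$ is a finite union of intervals. After changing the sign of $\varphi$ if necessary, we may therefore choose $t\in(0,T)$ with $\varphi>0$ on $(t,T)$. Take $x\in\Omega$ at distance $s=R_0-t$ from $p$, and let $e\in T_x\mathbb H^n$ be the unit vector pointing to $p$. Put
\[
h(v)=\langle v,e\rangle\,\big[\mathbf 1_\Omega(\exp_x(v))-\mathbf 1_\Omega(\exp_x(-v))\big].
\]
Pairing $v$ with $-v$ in exponential coordinates gives
\begin{equation}\label{reflect}
2\operatorname{Vol}(\Omega)\,\langle m_\varphi(x),e\rangle
=\int_{T_x\mathbb H^n}\varphi(|v|)\,h(v)\Big(\frac{\sinh|v|}{|v|}\Big)^{n-1}dv .
\end{equation}
By the law of cosines,
\[
\cosh d(p,\exp_x(v))=\cosh s\,\cosh|v|-\sinh s\,\frac{\sinh|v|}{|v|}\,\langle v,e\rangle ,
\]
so $\exp_x(v)$ is closer to $p$ than $\exp_x(-v)$ whenever $\langle v,e\rangle>0$. Hence $h\ge0$. If $|v|<t$, both points lie in $\Omega$ and $h(v)=0$. Since $\varphi\ge0$ on $[t,\infty)$, the integrand in \eqref{reflect} is nonnegative.

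For $r\in(t,T)$, the points $\exp_x(re)$ and $\exp_x(-re)$ are at distances $|s-r|<R_0$ and $s+r>R_0$ from $p$. The integrand is therefore positive near $v=re$. Thus $m_\varphi(x)\ne0$, and Theorem \ref{thm:strict} applies.
\end{proof}

\begin{remark}
With the corresponding volume element and law of cosines, the proof also covers Euclidean balls and spherical caps of radius $R_0\le\pi/2$. The contrast between Propositions \ref{prop:sphere} and \ref{prop:hyp} thus comes from the choice of $\mu_0$ and not from the sign of the curvature.
\end{remark}

\subsection{Generalization}

In the proof of Theorem \ref{thm:main} we may stop after adding finitely many particles. Call $\mu$ \emph{$L$-extendible} if it is the law of the first $N$ terms of an exchangeable sequence $x_1,\dots,x_L$. For instance, one may take a random configuration of $L$ points with an arbitrary joint law, and select $N$ of them at random without replacement.

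\begin{theorem}\label{thm:ext}
Let $L\ge\max(N,3)$ and let $\mu$ be $L$-extendible. Then, for every $\varphi\in L^2(\rho)$,
\begin{equation}\label{ext}
\nm{A\varphi}^2\ \ge\ \frac{N-1}{N^2}\cdot\frac{L-N}{L-2}\,\nr{\varphi}^2 .
\end{equation}
In particular, $\nm{A\varphi}\ge\frac1N\nr{\varphi}$ if $\mu$ is $(N+1)$-extendible.
\end{theorem}

\begin{proof}
Now \eqref{square} holds for $k\le L-1$. Taking $k=L-1$ gives $b\ge-a/(L-2)$. Taking $k=N-1$ then gives $N^2\nm{A\varphi}^2\ge(N-1)\big(1-\frac{N-2}{L-2}\big)a$.
\end{proof}

\begin{remark}
Suppose that $\alpha\mu\le\tilde\mu\le\beta\mu$ with $0<\alpha\le\beta<\infty$. Passing from $\mu$ to $\tilde\mu$ multiplies \eqref{normA} by at least $\alpha$ and \eqref{normrho} by at most $\beta$. Each lower bound on the ratio of the squared norms therefore persists for $\tilde\mu$, with an extra factor $\alpha/\beta$. This is the argument of \cite[Corollary 4.5]{TTZ23}. That corollary is worded for equivalent measures, but its proof uses two-sided bounds on the density, and we assert it only under such bounds.
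\end{remark}

\section{Examples where stability degenerates}

The constant in \eqref{ext} vanishes at $L=N$. We show that it is optimal for every $L$ and $N$, using the regular simplex considered in \cite[Section 5]{TTZ23}.

Let $L\ge3$, and let $v_1,\dots,v_L\in\mathbb S^{L-2}\subset\R^{L-1}$ be the vertices of a regular simplex, so that $\sum_jv_j=0$. Their mutual distance is $r_0=\arccos(-\frac1{L-1})<\pi$, and we take $R>r_0$. Since
\[
w(v_i,v_j)=\frac{r_0}{\sin r_0}\big(v_j-\langle v_i,v_j\rangle v_i\big),
\]
we have $\sum_{j\ne i}F_\varphi(v_i,v_j)=0$ for every $i$ and every $\varphi$. Let $x_1,\dots,x_L$ list the vertices in uniformly random order, and let $\mu$ be the law of the first $N$. Then $Y_1+\dots+Y_{L-1}=0$, so $b=-a/(L-2)$ with $a=r_0^2\varphi(r_0)^2$. Hence \eqref{ext} is an equality for every $\varphi$.

For $N=L$ this gives $A=0$, which is the counterexample of \cite{TTZ23}. For $N<L$ the law is still singular, yet the inverse problem is well-posed. The cross term is negative whenever $\varphi(r_0)\ne0$, so Theorem \ref{thm:ext} cannot be proved by writing that term as a square.

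Absolute continuity does not improve the constant. Replace each $x_i$, independently, by a uniform point of the ball $B_\varepsilon(x_i)$. The resulting law is absolutely continuous and $L$-extendible. For $\varphi=\mathbf 1_{[0,R]}$, the force $F_\varphi$ is continuous near every pair $(v_i,v_j)$, so \eqref{normA} and \eqref{normrho} converge to their values for the simplex as $\varepsilon\to0$.

\section{Conclusion}

The stability estimate of Tang, Tuerkoen and Zhou follows from the single identity \eqref{square}, used once for the $N$ observed particles and once for a larger sample. What the proof needs from the data is that further exchangeable particles can be added, and Theorem \ref{thm:ext} gives the optimal constant in terms of their number. The flow of \eqref{system} preserves exchangeability. We leave open for which kernels and times it also preserves extendibility. Where it does, Theorem \ref{thm:ext} applies directly to trajectory data.

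\end{document}
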